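\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{The Gindikin set of projective Wishart distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the law of a $d\times d$ Wishart matrix, taken up to scale, can be factored under the convolution of the symmetric space on which it lives. First, its convolution power of order $t\geq 0$ exists if and only if $t$ is an integer or $t\geq d-2$. Second, a sample with $n$ degrees of freedom can be turned into a sample with $m\leq n$ degrees of freedom, without knowledge of the covariance, if and only if $n-m$ is an integer or $n-m\geq d-2$. Both results hold for real and for complex matrices. The classical threshold of Gindikin is $d-1$, so removing the scale lowers it by exactly one. We also determine the multiplicative convolution powers of real Wishart distributions.
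\end{abstract}

\noindent\textbf{keywords}: Wishart distributions, Gindikin set, spherical functions, infinite divisibility, comparison of experiments.

\section{Introduction}

A projective Wishart distribution is the law of a $d\times d$ Wishart matrix rescaled to have determinant $1$. These laws were studied by Chevallier \cite{Chevallier}, who computed their densities and their Fr\'echet means for the affine-invariant distance. They depend on a covariance $\Sigma$ and on a number $n$ of degrees of freedom, which can be any real number larger than $d-1$. Non-integer values are used in radar imaging, see \cite{Anfinsen}.

When independent Wishart matrices with the same covariance are added, their degrees of freedom add up. The ways of reversing this operation are limited. L\'evy \cite{Levy} observed that Wishart distributions are not infinitely divisible, and Gindikin \cite{Gindikin} proved that the possible degrees of freedom form the set
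$$\mathcal{G}_d=\{0,1,\dots,d-1\}\cup[d-1,\infty).$$

Matrices known only up to scale cannot be added, but one can still act on another by congruence. This defines a convolution and raises two questions. Which convolution powers does a projective Wishart distribution have? And when can its number of degrees of freedom be lowered by a random operation that does not use $\Sigma$? To our knowledge, neither question has been considered before.

The closest results concern matrices whose scale is kept. Kieburg and K\"osters \cite[Proposition 4.2]{KK} showed that $\mathcal{G}_d$ also governs the multiplicative convolution powers of the complex Wishart distribution with $n=d$. Their work relies on determinantal formulas specific to the complex case. The usual way to lower the degrees of freedom is to multiply by a matrix beta variable, see \cite{Uhlig}, and \cite{Dharamshi} for recent work on thinning. R\"osler and Voit \cite{RV} proved that, when its first parameter is large enough, the analytically continued beta distribution is positive exactly when its second parameter, counted in degrees of freedom, lies in $\mathcal{G}_d$.

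We prove that the answer to both projective questions is the larger set $\mathcal{G}_{d-1}$. The additional interval $(d-2,d-1)$ comes from an integration by parts in the scale variable. The questions are stated precisely in section \ref{sec:conv}, and section \ref{sec:harm} recalls the harmonic analysis that we use. The results are in section \ref{sec:main}. Theorem \ref{th:powers} gives the convolution powers of projective Wishart distributions. Theorem \ref{th:full} shows that the answer is $\mathcal{G}_d$ when the scale is kept, in the real case as well. Theorem \ref{th:thin} answers the second question.

\section{Convolutions of Wishart distributions}
\label{sec:conv}

Let $d\geq2$. Set $\theta=\frac12$ when $K=\mathbb{R}$ and $\theta=1$ when $K=\mathbb{C}$. As in \cite{Chevallier}, $\mathcal{P}_d(K)$ is the cone of positive definite matrices over $K$, and $\mathcal{S}$ is its subset of matrices of determinant $1$. We write
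$$\bar X=\det(X)^{-1/d}X,\qquad G\cdot X=GXG^*.$$
For a real number $n>d-1$, the Wishart distribution $\mathcal{W}(\Sigma,n)$ has a density proportional to
$$\det(X)^{\theta n}e^{-\theta\tr(\Sigma^{-1}X)}$$
with respect to the $GL_d(K)$-invariant measure. Its image under $X\mapsto\bar X$ is the projective Wishart distribution $P\mathcal{W}(\Sigma,n)$. We abbreviate $\mu_n=P\mathcal{W}(I,n)$, so that $P\mathcal{W}(\Sigma,n)=\bar\Sigma^{1/2}\cdot\mu_n$.

Let $H$ be the orthogonal group $O_d$ when $K=\mathbb{R}$ and the unitary group $U_d$ when $K=\mathbb{C}$. Compact groups carry their Haar probability measure. A function or a measure is called \emph{isotropic} when it is invariant under $H$. The convolution $\mu*\mu'$ of two isotropic probability measures, on $\mathcal{S}$ or on $\mathcal{P}_d(K)$, is the law of
$$X^{1/2}\cdot X',\qquad X\sim\mu\text{ and }X'\sim\mu'\text{ independent}.$$
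It is the law of the position after two steps of an isotropic random walk started at $I$, see \cite{Gangolli}. The first question is whether $\mu_n^{*t}$ makes sense for a non-integer number $t$ of steps. This power is defined through the spherical transform at the end of section \ref{sec:harm}.

For the second question, a \emph{thinning} from $n$ to $m$ is a Markov kernel on $\mathcal{S}$ which sends $P\mathcal{W}(\Sigma,n)$ to $P\mathcal{W}(\Sigma,m)$ for every $\Sigma$. Its existence means that the first statistical experiment is at least as informative as the second in the sense of Blackwell \cite{Blackwell}.

Throughout, $\mathbb{N}=\{0,1,\dots\}$ and $\mathcal{G}_r=\mathbb{N}\cup[r-1,\infty)$. We use Gindikin's theorem in the following form, see \cite[Theorem VII.3.1]{FK}: for $t\geq0$, the function $\Lambda\mapsto\det(I+i\Lambda)^{-t}$ is a characteristic function on the space of $r\times r$ complex Hermitian matrices if and only if $t\in\mathcal{G}_r$.

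\section{Harmonic analysis on $\mathcal{S}$}
\label{sec:harm}

The facts in this section are classical, see \cite[Chapters VII and XIV]{FK} and \cite[Chapter IV]{Helgason}. The sum of the coordinates of a vector $s$ is written $s_+$, and $\mathbf{1}=(1,\dots,1)$. A vector used as a matrix stands for the corresponding diagonal matrix.

Let $D_j(X)$ be the leading principal minor of order $j$, with $D_0=1$. For $p,s\in\mathbb{C}^d$, set
$$\Delta_p(X)=\prod_{j=1}^d\left(\frac{D_j(X)}{D_{j-1}(X)}\right)^{p_j},\qquad \varphi_s(X)=\int_H\Delta_{s+\rho}(R\cdot X)\dd R,$$
where $\rho_j=\theta\left(j-\frac{d+1}{2}\right)$. The field is indicated by a superscript when necessary; note that $\rho^{\mathbb{C}}=2\rho^{\mathbb{R}}$. The spherical functions $\varphi_s$ satisfy
$$\varphi_{-\rho}=1,\qquad\varphi_s(\alpha X)=\alpha^{s_+}\varphi_s(X),\qquad|\varphi_s|\leq\varphi_{\re s},\qquad 0<\varphi_0\leq1,$$
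and
\begin{equation}
\label{eq:product}
\int_H\varphi_s\big((X^{1/2}R)\cdot Y\big)\dd R=\varphi_s(X)\varphi_s(Y).
\end{equation}
The spherical transform of an isotropic positive measure $\mu$ is
$$\hat\mu(s)=\int\varphi_s\dd\mu=\int\Delta_{s+\rho}\dd\mu,$$
defined whenever $\hat\mu(\re s)<\infty$. By (\ref{eq:product}), it turns convolutions into products. On $\mathcal{S}$ we only use parameters with $s_+=0$, and we set $E=\{\lambda\in\mathbb{R}^d:\lambda_+=0\}$.

The Plancherel density is $\omega(\lambda)=M(\lambda)\prod_{i<j}(\lambda_i-\lambda_j)^2$, where
$$M^{\mathbb{C}}(\lambda)=1,\qquad M^{\mathbb{R}}(\lambda)=\prod_{i<j}\frac{\tanh\pi(\lambda_i-\lambda_j)}{\pi(\lambda_i-\lambda_j)}.$$
Let $\nu$ be the invariant volume measure, suitably normalized. If $g$ is isotropic, smooth and compactly supported, then $\tilde g(\lambda)=\int g\,\varphi_{-i\lambda}\dd\nu$ is rapidly decreasing and
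\begin{equation}
\label{eq:inversion}
g(X)=\int\tilde g(\lambda)\varphi_{i\lambda}(X)\omega(\lambda)\dd\lambda.
\end{equation}
The integral is over $\mathbb{R}^d$ in the case of $\mathcal{P}_d(K)$ and over $E$ in the case of $\mathcal{S}$. When $\hat\mu(0)<\infty$, Fubini's theorem gives
\begin{equation}
\label{eq:parseval}
\int g\dd\mu=\int\tilde g(\lambda)\hat\mu(i\lambda)\omega(\lambda)\dd\lambda.
\end{equation}
In particular, the values $\hat\mu(i\lambda)$ determine $\mu$.

In the complex case, if $L$ is Hermitian with eigenvalues $l_j$,
\begin{equation}
\label{eq:flat}
J(L)\varphi^{\mathbb{C}}_s(e^L)=\int_{U_d}e^{\tr(\diag(s)RLR^*)}\dd R,\qquad J(L)=\prod_{i<j}\frac{\sinh\frac12(l_i-l_j)}{\frac12(l_i-l_j)}.
\end{equation}

Under $\mathcal{W}(I,n)$, the ratios $D_j/D_{j-1}$ are independent gamma variables with shapes $\theta(n-j+1)$ and rate $\theta$. Hence the spherical transform of $\mathcal{W}(I,n)$ is $\theta^{-s_+}\Phi_n(s)$, where
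$$\Phi_n(s)=\prod_{j=1}^d\frac{\Gamma(a_n+s_j)}{\Gamma(a_n-\rho_j)},\qquad a_n=\theta\left(n-\frac{d-1}{2}\right)>\rho_d,$$
and $\hat\mu_n(s)=\Phi_n(s)$ when $s_+=0$. Powers of $\Gamma$ are defined on the right half-plane by the holomorphic logarithm which is real on $(0,\infty)$.

For $t\geq0$, we say that $\mu_n^{*t}$ \emph{exists} when some isotropic probability measure on $\mathcal{S}$ has transform $\Phi_n(i\lambda)^t$ for all $\lambda\in E$. The powers of $\mathcal{W}(I,n)$ on $\mathcal{P}_d(K)$ are defined in the same way, with $\lambda\in\mathbb{R}^d$.

\section{Factorizations of projective Wishart distributions}
\label{sec:main}

The proofs rest on two lemmas. The first is the integration by parts in the scale variable. The second lets us pass between the real and the complex case.

Let $C=\{u\in\mathbb{R}^d:0<u_1<\dots<u_d\}$ and $\epsilon\in\{0,1\}$. Set $q(h)=h$ if $\epsilon=0$ and $q(h)=1-e^{-h}$ if $\epsilon=1$, so that $q'=1-\epsilon q$. Write $q_j=q(u_j)$. Given $c>0$, define on $C$
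$$w_\delta(u)=q_1\left(c+\epsilon\delta+(1-\delta)\sum_{j=2}^d\frac{q'(u_j)}{q_j}\right)\prod_{j=1}^dq_j^{\delta-1}.$$
This function is positive when $-c<\delta\leq0$.

\begin{lemma}
\label{lm:parts}
Let $F:C\to\mathbb{C}$ be continuous. Assume that for some $A,\eta>0$, and for all $u\in C$ and $h>0$,
$$F(u+h\mathbf{1})=e^{-ch}F(u),\qquad|F(u)|\leq Ae^{-\eta u_+}\prod_jq_j^{2\theta(j-1)}.$$
Then $\int_CFw_\delta\dd u$ converges absolutely and is holomorphic in $\delta$ for $\re\delta>-\theta$. When $\re\delta>0$,
$$\int_CFw_\delta\dd u=\delta\int_CF\prod_jq_j^{\delta-1}\dd u.$$
\end{lemma}

\begin{proof}
We have $0<q'\leq1$ and $q_1<\dots<q_d$. Since $\theta\leq1$, the factor in front of the product in $w_\delta$ is bounded, locally uniformly in $\delta$, by a constant times
$$(1+q_2)\frac{q_1}{q_2}\leq(1+q_2)\left(\frac{q_1}{q_2}\right)^\theta.$$
Hence $|Fw_\delta|$ is at most a constant times
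$$(1+q_2)e^{-\eta u_+}(q_1q_2)^{\re\delta+\theta-1}\prod_{j\geq3}q_j^{\re\delta+2\theta(j-1)-1}.$$
All the exponents exceed $-1$ when $\re\delta>-\theta$. This gives the convergence and the holomorphy.

Now let $\re\delta>0$. Write $u=v+h\mathbf{1}$ with $v_1=0$ and $h>0$. For fixed $v$, the function $\chi(h)=F(u)\,q_1\prod_jq_j^{\delta-1}$ tends to $0$ at $0$ and at infinity. Using $q'(u_1)=1-\epsilon q_1$, we find
$$\chi'(h)=\delta F(u)\prod_jq_j^{\delta-1}-F(u)w_\delta(u).$$
Integrating in $h$ and then in $v$ gives the identity.
\end{proof}

For $Y\in\mathcal{P}_d(\mathbb{C})$, let $G=Y^{1/2}$, and let $U\in U_d$ and $O\in O_d$ be independent and uniformly distributed. Let $\Xi$ be the diagonal matrix of the singular values of $GUU^TG^T$, and let $\kappa(Y,\cdot)$ be the law of $O\Xi^2O^T$. It is an isotropic probability measure with compact support in $\mathcal{P}_d(\mathbb{R})$, carried by the matrices of determinant $\det(Y)^2$.

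The next lemma is an instance of Flensted-Jensen's reduction to the complex case \cite{FJ}. We include a direct proof of the form that we need.

\begin{lemma}
\label{lm:transfer}
For all $s\in\mathbb{C}^d$ and $Y\in\mathcal{P}_d(\mathbb{C})$,
$$\int\varphi_s^{\mathbb{R}}(X)\,\kappa(Y,\mathrm{d}X)=\varphi^{\mathbb{C}}_{2s}(Y).$$
\end{lemma}

\begin{proof}
Write $\rho=\rho^{\mathbb{R}}$. Take first integers $p_1\geq\dots\geq p_d\geq0$, so that $\Delta_p$ is a polynomial. For $T$ lower triangular, $\Delta_p(TZT^T)=\Delta_p(Z)\prod_jT_{jj}^{2p_j}$. For complex symmetric matrices $Z,Z'$, set
$$\langle Z,Z'\rangle=\int_{U_d}\Delta_p(VZV^T)\overline{\Delta_p(VZ'V^T)}\dd V.$$
Note that $\langle I,I\rangle>0$. For every complex matrix $A$ and every $X\in\mathcal{P}_d(\mathbb{R})$,
\begin{align}
\langle AZA^T,Z'\rangle&=\langle Z,A^*Z'(A^*)^T\rangle,\label{eq:adj}\\
\int_{O_d}\Delta_p(AOXO^TA^T)\dd O&=\Delta_p(AA^T)\,\varphi^{\mathbb{R}}_{p-\rho}(X).\label{eq:avg}
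\end{align}
Indeed, (\ref{eq:adj}) holds for unitary $A$ by invariance of the Haar measure, and (\ref{eq:avg}) holds for real invertible $A$, which is a lower triangular matrix times an orthogonal one. All four terms are holomorphic polynomials in $A$, so both identities extend to every $A$.

Let $Z$ be invertible and symmetric, with Takagi factorization $Z=A\Xi A^T$, where $A$ is unitary and $\Xi$ contains the singular values. By (\ref{eq:adj}), for every $O\in O_d$,
$$\langle Z,Z\rangle=\langle\Xi,\Xi\rangle=\langle\Xi^2,I\rangle=\langle O\Xi^2O^T,I\rangle.$$
Averaging over $O$ with (\ref{eq:avg}) gives
\begin{equation}
\label{eq:norm}
\langle Z,Z\rangle=\langle I,I\rangle\,\varphi^{\mathbb{R}}_{p-\rho}(\Xi^2).
\end{equation}

Now take $Z=GUU^TG^T$. For fixed $V\in U_d$, write $VG=TV'$ with $T$ lower triangular and $V'$ unitary. Then $TT^*=VYV^*$ and $V'U$ is uniformly distributed, so
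$$\int_{U_d}|\Delta_p(VZV^T)|^2\dd U=\langle I,I\rangle\prod_j|T_{jj}|^{4p_j}=\langle I,I\rangle\,\Delta_{2p}(VYV^*).$$
Integrating over $V$ and comparing with (\ref{eq:norm}), we obtain
\begin{equation}
\label{eq:moments}
\int\Delta_p(X)\,\kappa(Y,\mathrm{d}X)=\int_{U_d}\Delta_{2p}(VYV^*)\dd V.
\end{equation}
Thus the random vectors $(D_j(X))_j$ and $(D_j(VYV^*)^2)_j$ have the same mixed moments. They take their values in a compact subset of $(0,\infty)^d$, so they have the same law, and (\ref{eq:moments}) holds for all $p\in\mathbb{C}^d$. Take $p=s+\rho$.
\end{proof}

\subsection{Convolution powers}

We build the powers from the elementary factors of the gamma function, as is usual for P\'olya frequency functions, see \cite{Karlin}. The next lemma provides these factors.

\begin{lemma}
\label{lm:blocks}
Let $b>\rho_d$, and consider the function
\begin{equation}
\label{eq:block}
s\mapsto\prod_{j=1}^d\left(\frac{b-\rho_j}{b+s_j}\right)^t,\qquad\re s_j>-b.
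\end{equation}
If $t>d-1$, it is the spherical transform of an isotropic probability measure on $\mathcal{P}_d(K)$. If $t>d-2$, its restriction to $s_+=0$ is the spherical transform of an isotropic probability measure on $\mathcal{S}$.
\end{lemma}

\begin{proof}
Suppose first that $K=\mathbb{C}$. Set $\delta=t-d+1$ and
$$F_s(u)=\varphi_s(e^{-u})J(u)e^{-bu_+}\prod_{i<j}(u_j-u_i)^2,$$
so that $F_s(u)=\varphi_s(e^{-u})F_{-\rho}(u)$ and $F_{-\rho}>0$. For $\re\delta>0$, write the gamma integral
$$\int_{\mathcal{P}_d(\mathbb{C})}e^{-\tr((bI+\diag(s))L)}\det(L)^{\delta-1}\dd L,$$
whose value is given in \cite[Section VII.1]{FK}, in terms of the eigenvalues of $L$. By (\ref{eq:flat}), we get
\begin{equation}
\label{eq:gamma}
\int_CF_s(u)\prod_ju_j^{\delta-1}\dd u=c_0\prod_{j=0}^{d-1}\Gamma(\delta+j)\prod_{j=1}^d(b+s_j)^{-t},
\end{equation}
where $c_0>0$ depends only on $d$.

When $t>d-1$, the value $s=-\rho$ shows that $F_{-\rho}\prod_ju_j^{\delta-1}$ can be normalized into a probability density. Draw $u$ from this density and $R$ uniformly in $H$. By (\ref{eq:gamma}), the law of $X=R\cdot e^{-u}$ has transform (\ref{eq:block}). So does the law of $\bar X$ when $s_+=0$.

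When $d-2<t\leq d-1$, restrict to $s_+=0$. By (\ref{eq:flat}), $F_s$ satisfies the assumptions of Lemma \ref{lm:parts} with $\epsilon=0$, $c=bd$ and $\eta=b+\min_j\re s_j$. Multiply (\ref{eq:gamma}) by $\delta$ and continue analytically. For $\re\delta>-1$,
$$\int_CF_sw_\delta\dd u=c_0\,\Gamma(\delta+1)\prod_{j=1}^{d-1}\Gamma(\delta+j)\prod_{j=1}^d(b+s_j)^{-t}.$$
Our $\delta$ lies in $(-1,0]$, where $w_\delta$ is positive. The law of $\bar X$ is then the required measure, with $u$ drawn from the density proportional to $F_{-\rho}w_\delta$.

Finally, let $K=\mathbb{R}$. Since $2b>\rho_d^{\mathbb{C}}$, we can take the complex measure with parameter $2b$ and apply the kernel $\kappa$ to it. By Lemma \ref{lm:transfer}, the transform of the result is $\prod_j\big((2b-2\rho_j^{\mathbb{R}})/(2b+2s_j)\big)^t$, which is (\ref{eq:block}).
\end{proof}

The obstruction to the existence of powers comes from the first pole of the gamma function.

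\begin{lemma}
\label{lm:obstruction}
Let $a,t>0$ and $r\geq2$. Let $\gamma$ be holomorphic on $\re z<a$, bounded on $i\mathbb{R}$, and such that $\gamma(-ra)>0$. Assume that an isotropic positive measure $\mu$ on $\mathcal{P}_r(K)$ satisfies $\hat\mu(0)<\infty$ and
$$\hat\mu(i\lambda)=\gamma(i\lambda_+)\prod_{j=1}^r\Gamma(a+i\lambda_j)^t,\qquad\lambda\in\mathbb{R}^r.$$
Then $t\in\mathcal{G}_r$.
\end{lemma}

\begin{proof}
The function $\hat\mu(i\lambda)$ decreases exponentially. By (\ref{eq:parseval}), $\mu$ has the continuous density
$$f(X)=\int_{\mathbb{R}^r}\hat\mu(i\lambda)\varphi_{-i\lambda}(X)\omega(\lambda)\dd\lambda,$$
which is therefore nonnegative. Let $L$ be a complex Hermitian matrix. When $K=\mathbb{C}$, evaluate $f$ at $e^L$. When $K=\mathbb{R}$, integrate $f$ against $\kappa(e^{L/2},\cdot)$ and use Lemma \ref{lm:transfer}. In both cases (\ref{eq:flat}) gives
$$\int_{\mathbb{R}^r}\int_{U_r}e^{-i\tr(\diag(\lambda)RLR^*)}M(\lambda)\hat\mu(i\lambda)\prod_{j<k}(\lambda_j-\lambda_k)^2\dd R\dd\lambda\geq0.$$

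For a complex Hermitian matrix $\Lambda$ with eigenvalues $\lambda$, set $\Psi(\Lambda)=M(\lambda)\hat\mu(i\lambda)$. This function is continuous and integrable. By Weyl's integration formula, the last inequality says that its Euclidean Fourier transform is nonnegative. Hence
$$\Psi(\Lambda)=\int e^{i\tr(\Lambda L)}\dd\xi(L)$$
for a finite positive measure $\xi$ on Hermitian matrices.

Since $M$ depends only on the differences of the $\lambda_j$, the function
$$z\mapsto\Psi(\Lambda+zI)=M(\lambda)\gamma(i\lambda_++irz)\prod_j\Gamma(a+i\lambda_j+iz)^t$$
extends holomorphically to the strip $-a/r<\operatorname{Im}z<a$. A characteristic function which is holomorphic in a strip around the real axis is given there by its absolutely convergent Fourier integral, see \cite[Theorem 7.1.1]{Lukacs}. Taking $\Lambda=0$, we see that $e^{-(a-h)\tr L}\dd\xi(L)$ is a finite measure for $0<h<a$. By analytic continuation to $z=i(a-h)$, its Fourier transform is
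$$M(\lambda)\gamma(i\lambda_+-ra+rh)\prod_j\Gamma(h+i\lambda_j)^t.$$

Replace $\Lambda$ by $h\Lambda$, multiply by $h^{rt}$, and let $h\to0$. These positive definite functions converge pointwise to $\gamma(-ra)\det(I+i\Lambda)^{-t}$. By Bochner's theorem, $\det(I+i\Lambda)^{-t}$ is a characteristic function, and Gindikin's theorem gives $t\in\mathcal{G}_r$.
\end{proof}

\begin{theorem}
\label{th:powers}
Let $K=\mathbb{R}$ or $\mathbb{C}$, $n>d-1$ and $t\geq0$. The power $P\mathcal{W}(I,n)^{*t}$ exists if and only if
$$t\in\mathcal{G}_{d-1}=\{0,1,\dots,d-2\}\cup[d-2,\infty).$$
\end{theorem}

\begin{proof}
Write $a=a_n$. Integer powers are ordinary convolutions, so for the existence we may assume $t>d-2$. Let $\sigma_N$ be the convolution of the measures on $\mathcal{S}$ given by Lemma \ref{lm:blocks} for $b=a,a+1,\dots,a+N$. Gauss's formula
$$\log\Gamma(z)=\lim_{N\to\infty}\Big(\log N!+z\log N-\sum_{k=0}^N\log(z+k)\Big),\qquad\re z>0,$$
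together with $\rho_+=0$, gives
\begin{equation}
\label{eq:gauss}
N^{ts_+}\prod_{k=0}^N\prod_{j=1}^d\left(\frac{a+k-\rho_j}{a+k+s_j}\right)^t\longrightarrow\Phi_n(s)^t,\qquad\re s_j>-a.
\end{equation}
Hence $\hat\sigma_N(s)\to\Phi_n(s)^t$ when moreover $s_+=0$.

Take $s^*=-\rho+\eta\big((1,0,\dots,0)-\mathbf{1}/d\big)$, with $\eta>0$ so small that $s_j^*>-a$ for all $j$. For $x\in\mathcal{S}$, with operator norm $\|x\|$,
$$\varphi_{s^*}(x)=\int_H(R\cdot x)_{11}^\eta\dd R\geq\|x\|^\eta\int_H|R_{11}|^{2\eta}\dd R.$$
Thus $\int\|x\|^\eta\dd\sigma_N$ is bounded. The sets $\{\|x\|\leq A\}$ are compact in $\mathcal{S}$, so $(\sigma_N)$ is tight. The functions $\varphi_{i\lambda}$ are bounded and continuous, hence any limit point of $(\sigma_N)$ is the required power.

Conversely, assume that $\mu=\mu_n^{*t}$ exists. There is nothing to prove unless $t>0$ and $d\geq3$. Let $r=d-1$, let $x'$ be the upper left $r\times r$ block of $x\in\mathcal{S}$, and let $\rho'$ be the vector $\rho$ of size $r$. We have $\rho_j=\rho_j'-\theta/2$ for $j\leq r$, and $D_d(x)/D_r(x)=1/\det x'$. For $s'\in\mathbb{C}^r$ and $s=(s',-s'_+)$, it follows that
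$$\Delta_{s+\rho}(x)=\Delta_{s'+\rho'}\big(\det(x')\,x'\big)\det(x')^{-\theta d/2}.$$
Let $\mu'$ be the image of $\det(x')^{-\theta d/2}\dd\mu(x)$ under $x\mapsto\det(x')\,x'$. It is an isotropic positive measure on $\mathcal{P}_r(K)$. By the last identity, $\hat\mu'(0)=\hat\mu(0)<\infty$ and
$$\hat\mu'(i\lambda)=\frac{\Gamma(a-i\lambda_+)^t}{\prod_{j=1}^d\Gamma(a-\rho_j)^t}\prod_{j=1}^r\Gamma(a+i\lambda_j)^t,\qquad\lambda\in\mathbb{R}^r.$$
Lemma \ref{lm:obstruction}, with $\gamma(z)$ a positive multiple of $\Gamma(a-z)^t$, gives $t\in\mathcal{G}_{d-1}$.
\end{proof}

If an isotropic probability measure $\mu$ satisfies $\mu^{*N}=\mu_n$, then $\hat\mu(i\lambda)=\Phi_n(i\lambda)^{1/N}$ on $E$, by continuity and because $\hat\mu(0)>0$. Hence $\mu_n$ is infinitely divisible when $d=2$, and has no isotropic convolution root of any order $N\geq2$ when $d\geq3$.

The same argument applies when the scale is kept. The complex case of the following statement is essentially due to Kieburg and K\"osters \cite{KK}. The real case appears to be new.

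\begin{theorem}
\label{th:full}
Let $K=\mathbb{R}$ or $\mathbb{C}$, $n>d-1$ and $t\geq0$. The power $\mathcal{W}(I,n)^{*t}$ exists on $\mathcal{P}_d(K)$ if and only if $t\in\mathcal{G}_d$.
\end{theorem}

\begin{proof}
The necessity follows from Lemma \ref{lm:obstruction} with $r=d$ and $\gamma(z)$ a positive multiple of $\theta^{-tz}$. For $t>d-1$, convolve the measures on $\mathcal{P}_d(K)$ given by Lemma \ref{lm:blocks} for $b=a_n,\dots,a_n+N$, and dilate the result by the factor $(N/\theta)^t$. By (\ref{eq:gauss}), the transforms converge to $\theta^{-ts_+}\Phi_n(s)^t$. For small $\eta$, the parameters $s^*$ and $-\rho\pm\eta\mathbf{1}$ bound the expectations of $\|\bar X\|^\eta$ and $\det(X)^{\pm\eta}$. The sequence is therefore tight, and we conclude as before.
\end{proof}

\subsection{Thinning}

\begin{theorem}
\label{th:thin}
Let $K=\mathbb{R}$ or $\mathbb{C}$, and let $m,n>d-1$. The following are equivalent.
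\begin{itemize}
\item[(a)] $n-m\in\mathcal{G}_{d-1}$.
\item[(b)] $\mu_m=\mu_n*\beta$ for an isotropic probability measure $\beta$ on $\mathcal{S}$.
\item[(c)] There is a thinning from $n$ to $m$.
\item[(d)] There is a Markov kernel from $\mathcal{P}_d(K)$ to $\mathcal{S}$ which sends $\mathcal{W}(\Sigma,n)$ to $P\mathcal{W}(\Sigma,m)$ for every $\Sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $m$, and set $\tau=n-m$, $\delta=\theta(\tau-d+1)$, $c=d\theta m$ and
$$\psi_\tau(s)=\prod_{j=1}^d\frac{\Gamma(a_m+s_j)}{\Gamma(a_m+\theta\tau+s_j)},\qquad\text{so that}\qquad\frac{\Phi_m(s)}{\Phi_n(s)}=\frac{\psi_\tau(s)}{\psi_\tau(-\rho)}.$$
On the set $1>y_1>\dots>y_d>0$, define
$$p_\delta(y)=\prod_jy_j^{\theta(m-d+1)-1}(1-y_j)^{\delta-1}\prod_{i<j}(y_i-y_j)^{2\theta}.$$
The beta integral \cite[Theorem VII.1.7]{FK}, written in terms of eigenvalues, states that for $\re\delta>0$ and $\re s_j>-a_m$,
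\begin{equation}
\label{eq:beta}
\int\varphi_s(y)p_\delta(y)\dd y=c_1\,\psi_\tau(s)\prod_{j=0}^{d-1}\Gamma(\delta+\theta j),
\end{equation}
where $c_1>0$ depends only on $d$ and $K$.

\medskip\noindent\emph{(a) implies (b).} It is enough to find an isotropic random matrix $B\in\mathcal{P}_d(K)$ whose transform is proportional to $\psi_\tau$ on $iE\cup\{-\rho\}$. We then take for $\beta$ the law of $\bar B$.

The case $\tau=0$ is trivial. For $\tau=1$, we use a singular beta matrix as in \cite{Uhlig}. Let $B=I-zz^*$, where $z$ has a density proportional to $(1-|z|^2)^{\theta(m-d+1)-1}$ on the unit ball of $K^d$. Then $D_j(B)=1-|z_1|^2-\dots-|z_j|^2$, and $(|z_1|^2,\dots,|z_d|^2,1-|z|^2)$ follows the Dirichlet law with parameters $(\theta,\dots,\theta,\theta(m-d+1))$. Hence the ratios $D_j(B)/D_{j-1}(B)$ are independent beta variables with parameters $(\theta(m-j+1),\theta)$, and the transform of $B$ is proportional to $\psi_1$. Iteration gives (b) for all $\tau\in\mathbb{N}$.

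For $\tau>d-1$, by (\ref{eq:beta}), take $B$ with eigenvalue density proportional to $p_\delta$.

For $d-2<\tau\leq d-1$, set $y_j=e^{-u_j}$ and
$$F_s(u)=\varphi_s(y)\prod_jy_j^{\theta(m-d+1)}\prod_{i<j}(y_i-y_j)^{2\theta}.$$
When $s\in iE\cup\{-\rho\}$, this function is homogeneous of degree $c$ in $y$, and $|\varphi_s|\leq1$. Since $y_i-y_j\leq1-y_j$, Lemma \ref{lm:parts} applies with $\epsilon=1$ and $\eta=\theta(m-d+1)$. Multiply (\ref{eq:beta}) by $\delta$ and continue analytically. For $\re\delta>-\theta$,
$$\int_CF_sw_\delta\dd u=c_1\,\psi_\tau(s)\,\Gamma(\delta+1)\prod_{j=1}^{d-1}\Gamma(\delta+\theta j).$$
Our $\delta$ lies in $(-\theta,0]$ and $c>\theta$, so $w_\delta$ is positive. We can therefore take $B$ with eigenvalue density proportional to
\begin{equation}
\label{eq:newbeta}
(1-y_1)\left(d\theta m+\delta+(1-\delta)\sum_{j=2}^d\frac{y_j}{1-y_j}\right)p_\delta(y).
\end{equation}

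\medskip\noindent\emph{(b) implies (c), and (c) implies (d).} Send $x$ to $x^{1/2}\cdot x_1$, where $x_1\sim\beta$. For $G\in SL_d(K)$ we have $(G\cdot x)^{1/2}=Gx^{1/2}R$ for some $R\in H$. As $\beta$ is isotropic, this kernel commutes with the action of $SL_d(K)$. It sends $\mu_n$ to $\mu_m$, so it is a thinning. Composing a thinning with $X\mapsto\bar X$ gives (d).

\medskip\noindent\emph{(d) implies (a).} Let $Q$ be the kernel. By injectivity of the Laplace transform, a bounded function whose integral against every $\mathcal{W}(\Sigma,n)$ vanishes is zero almost everywhere. By (\ref{eq:product}), for $\lambda\in E$, the integral of $\varphi_{i\lambda}$ against $P\mathcal{W}(\Sigma,n)$ is $\Phi_n(i\lambda)\varphi_{i\lambda}(\bar\Sigma)$, and likewise for $m$. Hence
\begin{equation}
\label{eq:eigen}
Q\varphi_{i\lambda}(X)=\frac{\psi_\tau(i\lambda)}{\psi_\tau(-\rho)}\varphi_{i\lambda}(\bar X)\quad\text{for almost every }X.
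\end{equation}
The left side is bounded by $1$ in modulus. Letting $X\to I$, we see that $\psi_\tau$ is bounded on $iE$. By Stirling's formula, this forces $\tau\geq0$.

For an isotropic, smooth, compactly supported function $g$ on $\mathcal{S}$, set
$$\ell_\tau(g)=\int_E\tilde g(\lambda)\psi_\tau(i\lambda)\omega(\lambda)\dd\lambda.$$
By (\ref{eq:inversion}), (\ref{eq:eigen}) and Fubini's theorem, $Qg$ agrees almost everywhere with a continuous function whose value at $I$ is $\ell_\tau(g)/\psi_\tau(-\rho)$. Therefore
\begin{equation}
\label{eq:bounded}
|\ell_\tau(g)|\leq\psi_\tau(-\rho)\sup|g|.
\end{equation}

To conclude, we adapt the integrability argument used for Riesz and beta distributions in \cite{Sokal,RV}. Let $\tau$ vary for a moment in the half-plane $\re\tau>0$. Euler's beta integral shows that $\psi_\tau(i\lambda)$ is bounded in $\lambda$, locally uniformly in $\tau$. So $\ell_\tau(g)$ is holomorphic in $\tau$.

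For real $\tau>d-1$, compute $\ell_\tau(g)$ by (\ref{eq:parseval}) and (\ref{eq:beta}), and substitute $y=y_1z$ with $1=z_1>z_2>\dots>z_d>0$. This gives
\begin{equation}
\label{eq:density}
\ell_\tau(g)=\frac{1}{c_1\prod_{j=1}^{d-1}\Gamma(\delta+\theta j)}\int g(\bar z)S_\delta(z)v(z)\dd z_2\cdots\mathrm{d}z_d,
\end{equation}
where $v(z)=\prod_jz_j^{\theta(m-d+1)-1}\prod_{i<j}(z_i-z_j)^{2\theta}$ and
\begin{align*}
S_\delta(z)&=\frac{1}{\Gamma(\delta)}\int_0^1y_1^{c-1}(1-y_1)^{\delta-1}\prod_{j=2}^d(1-y_1z_j)^{\delta-1}\dd y_1\\
&=\sum_{k_2,\dots,k_d\in\mathbb{N}}\frac{\Gamma(c+k_+)}{\Gamma(c+\delta+k_+)}\prod_{j=2}^d\frac{(1-\delta)_{k_j}}{k_j!}z_j^{k_j}.
\end{align*}
Here $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$. The coefficients grow at most polynomially, so the series converges locally uniformly for $\delta\in\mathbb{C}$ and $z_2<1$. Suppose that $g$ is supported in the set of matrices with distinct eigenvalues. Then both sides of (\ref{eq:density}) are holomorphic, and the identity holds for all $\re\tau>0$, with $S_\delta$ defined by the series.

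Return to $\tau=n-m$, and assume that $0<\tau<d-2$ and $\tau\notin\mathbb{N}$. None of the numbers $\delta+\theta j$ is an integer, so the constant in (\ref{eq:density}) is nonzero. Every smooth compactly supported function on $\{1>z_2>\dots>z_d>0\}$ is of the form $g(\bar z)$. Hence (\ref{eq:bounded}) implies that $S_\delta v$ is integrable.

On the other hand, $\delta<-\theta$ and $c>\theta(d-1)>-\delta$, so all the terms of the series are positive. Keep those with $k_3=\dots=k_d=0$. The coefficient of $z_2^k$ is equivalent to $k^{-2\delta}/\Gamma(1-\delta)$, so $S_\delta(z)$ is at least a positive constant times $(1-z_2)^{2\delta-1}$. When $(z_3,\dots,z_d)$ stays in a small closed box and $z_2\to1$, the function $S_\delta v$ is thus at least a positive constant times
$$(1-z_2)^{2(\delta+\theta)-1}.$$
This is not integrable, because $\delta+\theta<0$. The contradiction proves (a).
\end{proof}

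For $3\times3$ matrices, for example, any amount $n-m\geq1$ can be removed from the degrees of freedom. When $1<n-m<2$ the ordinary matrix beta distribution is not available, and (\ref{eq:newbeta}) replaces it. When $0<n-m<1$ there is no thinning, and by (d) observing the scale of the initial matrix does not help.

\subsection{The $2\times2$ case}

When $d=2$ we have $\mathcal{G}_1=[0,\infty)$, and all the powers have a geometric description. Give $\mathcal{S}$ the affine-invariant distance for which $\diag(e^r,e^{-r})$ is at distance $|r|$ from $I$. It is then a hyperbolic space of curvature $-1$ and dimension $2\theta+1$, and the density of $\mu_n$ is proportional to $\cosh(r)^{-2\theta n}$, see \cite{Chevallier}.

For $s=(il,-il)$, the function $\varphi_s$ is an eigenfunction of the Laplacian with eigenvalue $-(\theta^2+4l^2)$. Formula (\ref{eq:gauss}) becomes
$$\Phi_n(il,-il)^t=\prod_{k=0}^\infty\left(1+\frac{\theta^2+4l^2}{4(\theta n+k)(\theta n-\theta+k)}\right)^{-t}.$$
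For $t=1$ and $K=\mathbb{R}$, this is Berezin's product formula on the hyperbolic plane \cite{Berezin}. It shows that $\mu_n^{*t}$ is the law of the Brownian motion generated by the Laplacian, started at $I$ and stopped at the independent time
$$\sum_{k=0}^\infty\frac{\zeta_k}{4(\theta n+k)(\theta n-\theta+k)},$$
where the $\zeta_k$ are independent gamma variables with shape $t$ and rate $1$.

\section{Conclusion}

The convolution powers and the thinnings of $d\times d$ projective Wishart distributions are both governed by the Gindikin set of rank $d-1$, for real and complex matrices and for all degrees of freedom larger than $d-1$. Two related problems are left open. One is the quaternionic case, which Lemma \ref{lm:transfer} does not cover. The other is the projective version of the two-parameter family of \cite{KK}, which combines powers of Wishart and inverse Wishart distributions.

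\end{document}
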